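\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\BYDEF}{\overset{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\title{On the number of concentration points in linear programming approximations of periodic optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic optimization problem is approximated by a semi-infinite linear program with polynomial test functions of degree $n$, and this program is solved by a combination of Dirac measures. We show that the number of Dirac measures needed is governed by the Zariski closure of the optimal cycle. For an arbitrary control system, it can grow linearly in $n$ only if the cycle is algebraic, and the least possible slope is half the degree of the cycle. For polynomial closed loop dynamics with an attracting cycle, it is at least of order $n^\kappa$, where $\kappa$ is the dimension of the closure, and this order is attained. For typical costs, the concentration points accumulate wherever the system can move along the closure. We illustrate the results with the van der Pol oscillator.
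\end{abstract}

\section{Introduction and Preliminaries}

We deal with the control system
\begin{equation}\label{sys}
y'(t)=f(u(t),y(t)),\qquad u(t)\in U,\quad y(t)\in Y,
\end{equation}
in which $U$ is a compact metric space, $Y\subset\R^m$ is compact, $m\ge2$, and $f$ is continuous and locally Lipschitz in $y$. Given a continuous cost $g(u,y)$, the periodic optimization problem is to minimize $\frac1T\int_0^Tg(u(t),y(t))\,dt$ over all $T>0$ and all $T$-periodic solutions of (\ref{sys}).

Replacing solutions by their occupational measures leads to the infinite dimensional linear programming (IDLP) problem (see \cite{FGL,GR})
\begin{equation}\label{IDLP}
\min_{\gamma\in W}\int g\,d\gamma\BYDEF G^*,\qquad
W\BYDEF\Big\{\gamma\in\mathcal P(U\times Y):\int\nabla\phi^Tf\,d\gamma=0\ \ \forall\phi\in C^1\Big\},
\end{equation}
where $\mathcal P(U\times Y)$ is the set of probability measures with the weak$^*$ topology. Its dual is expressed by the Hamilton-Jacobi-Bellman (HJB) inequality
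\begin{equation}\label{HJB}
\nabla\psi(y)^Tf(u,y)+g(u,y)\ge G^*\qquad\forall(u,y)\in U\times Y.
\end{equation}
In computations, $C^1$ is replaced by the space $\cR_n$ of real polynomials of degree at most $n$. This gives the semi-infinite (SILP) problem
\begin{equation}\label{SILP}
\min_{\gamma\in W_n}\int g\,d\gamma,\qquad
W_n\BYDEF\Big\{\gamma\in\mathcal P(U\times Y):\int\nabla\phi^Tf\,d\gamma=0\ \ \forall\phi\in\cR_n\Big\},
\end{equation}
which has $N=\binom{n+m}{m}-1$ constraints. It has an optimal solution of the form
\begin{equation}\label{atoms}
\gamma=\sum_{l=1}^{K}\gamma_l\,\delta_{(u_l,y_l)},\qquad\gamma_l>0,
\end{equation}
with $K\le N+1$. The $(u_l,y_l)$ are called \emph{concentration points}. We write $K(\gamma)$ for the cardinality of the support of $\gamma$, and $K_n$ for the least value of $K(\gamma)$ among the optimal solutions of (\ref{SILP}).

Concentration points are central to the construction of near optimal controls by Gaitsgory and Manic \cite{GM}, who prove that every point of the optimal cycle is approached by them (Section 5 in \cite{GM}). One may thus expect them to behave like the nodes of a quadrature rule on a curve, with $K_n$ of order $n$. On the other hand, the convergence of the algorithm of \cite{GM} is established when it has a limiting configuration of exactly $N+1$ points with positive weights (Section 8 in \cite{GM}), and $N$ is of order $n^m$. We ask how many concentration points are really needed, and whether they stay near the cycle.

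The answer depends on the polynomial equations that the optimal cycle satisfies. If the cycle lies on an irreducible algebraic curve of degree $b$, then $K_n\ge bn/2-O(1)$. If it lies on no algebraic curve, then $K_n/n\to\infty$. Neither statement can be improved for general control systems. Our main result is that for polynomial closed loop dynamics much more is true: $K_n$ is at least of order $n^\kappa$, where $\kappa$ is the number of algebraically independent coordinates along the cycle. When $\kappa=m$, the bound $N+1$ is therefore correct up to the factor $2^m+o(1)$, although the limit measure lives on a curve.

We are not aware of earlier lower bounds for $K_n$. The closest results concern cubature formulas, which reproduce the moments of a given measure up to degree $n$. The classical lower bounds for their number of nodes are in \cite{Mol,Str}, formulas with few nodes on plane algebraic curves are constructed in \cite{RS}, and worst case bounds on algebraic varieties are obtained in \cite{dDK}. These lower bounds use the prescribed integrals of nonnegative polynomials. They do not apply to (\ref{SILP}), whose constraints prescribe only integrals of derivatives and do not confine the points to any variety.

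We proceed as follows. Section 2 contains the lower bound for arbitrary systems (Theorem \ref{T1}), and Section 3 shows that it is sharp. In Section 4, we state the result on polynomial dynamics (Theorem \ref{T2}), which is proved in Section 5. Section 6 describes the number and location of the concentration points for typical costs (Theorem \ref{T3}), and Section 7 is an example.

We end this section with some notation and with an assumption that is in force throughout.

\medskip
\textbf{Assumption I}. The problem (\ref{IDLP}) has a unique solution $\gamma^*$. It is the occupational measure of a $T$-periodic solution $(u^*(\cdot),y^*(\cdot))$ of (\ref{sys}), and $y^*(\cdot)$ is injective on $[0,T)$.
\medskip

A sequence of finitely supported measures $\gamma^n\in W_n$ will be called \emph{approximating} if $\gamma^n\to\gamma^*$. Finitely supported optimal solutions of (\ref{SILP}) always form such a sequence, since their limit points belong to $W$ and have cost at most $G^*$.

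Let $\cC=\{y^*(t)\}$ and $\Theta=\{(u^*(t),y^*(t))\}$, where $t\in[0,T]$. Let $X\subset\C^m$ be the Zariski closure of $\cC$, that is, the common zero set of all polynomials vanishing on $\cC$, and let $\kappa=\dim X$. The cycle is \emph{algebraic} if $\kappa=1$. In this case $\deg\cC$ denotes the degree of the curve $X$, and otherwise $\deg\cC=\infty$.

The optimal pair will be called \emph{analytic} if $u^*$ is continuous and $y^*$ is real analytic with nonvanishing derivative. If $y^*$ is real analytic, then $X$ is irreducible. Denoting its degree by $b$, we have, by the theory of the Hilbert function,
\begin{equation}\label{hilb}
h(n)\BYDEF\dim\{\phi|_{\cC}:\phi\in\cR_n\}=\frac{b}{\kappa!}\,n^\kappa+O(n^{\kappa-1}).
\end{equation}
If $\kappa=m$, then $b=1$ and $h(n)=N+1$.

\section{A lower bound for arbitrary control systems}

No smoothness is required in this section.

\begin{theorem}\label{T1}
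Let $\gamma^n$ be an approximating sequence and let $e$ be an integer with $1\le e\le\deg\cC$. Then, for all sufficiently large $n$,
\begin{equation}\label{low1}
K(\gamma^n)\ge\tfrac12\,e\,\big(2\lfloor n/2\rfloor+3-e\big).
\end{equation}
In particular, $\liminf_{n\to\infty}K_n/n\ge\frac12\deg\cC$, and $K_n/n\to\infty$ if $\cC$ is not algebraic.
\end{theorem}

The proof rests on a planar lemma of Cayley-Bacharach type. It is a variant, for points with attached tangent vectors, of results in \cite{EP,GKR,LP}. The reduction to the plane by projection is used in a similar way in \cite{Ban}.

\begin{lemma}\label{L1}
Let $y_1,\dots,y_K\in\R^2$ be distinct, let $v_1,\dots,v_K\in\R^2$ be nonzero, and suppose that $\lambda(\phi)\BYDEF\sum_l\nabla\phi(y_l)^Tv_l$ is zero for all $\phi\in\cR_n$. Let $\tau=\lfloor n/2\rfloor$ and $1\le e\le\tau+1$. If no nonzero polynomial of degree less than $e$ vanishes at all the $y_l$, then $K\ge\frac12e(2\tau+3-e)$.
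\end{lemma}

\textbf{Proof}. Consider the ideal
\[
I=\{\phi\in\R[y]:\ \phi(y_l)=0,\ \ \nabla\phi(y_l)^Tv_l=0,\ \ l=1,\dots,K\}.
\]
The $2K$ numbers $\phi(y_l)$, $\nabla\phi(y_l)^Tv_l$ are coordinates on $A=\R[y]/I$. By the Leibniz rule, the bilinear form $(P,Q)\mapsto\lambda(PQ)$ is well defined and nondegenerate on $A$. It is identically zero on the image of $\cR_\tau$, so this image has dimension at most $K$. That is, with $I_\tau=I\cap\cR_\tau$,
\begin{equation}\label{iso}
K\ge\binom{\tau+2}{2}-\dim I_\tau .
\end{equation}
The function $r\mapsto\frac12r(2\tau+3-r)$ increases on $[0,\tau+1]$ and equals $\binom{\tau+2}2$ at $r=\tau+1$. Hence the lemma holds if $I_\tau=0$.

Otherwise, let $F$ be the greatest common divisor of the elements of $I_\tau$, and let $r=\deg F\le\tau$. Then $I_\tau=F\cdot L$, where $L$ is a subspace of $\cR_{\tau-r}$ whose elements have no common factor. By (\ref{iso}),
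\[
K\ge\binom{\tau+2}{2}-\binom{\tau-r+2}{2}=\tfrac12r(2\tau+3-r).
\]
It remains to show that $F\in I$, since this implies $r\ge e$.

This is clear if $L$ contains a nonzero constant. If it does not, take a nonzero $Q_1\in L$ and then $Q_2\in L$ divisible by no irreducible factor of $Q_1$. We use the classical fact that the intersection of two plane curves of degrees $a_1,a_2$ without a common component imposes independent conditions on curves of degree $a_1+a_2-2$ (see \cite{EGH}). Thus every polynomial is congruent modulo the ideal $(Q_1,Q_2)$ to one of degree at most $2(\tau-r)-2\le n-r$. The functional $\phi\mapsto\lambda(F\phi)$ vanishes on $(Q_1,Q_2)$ and on $\cR_{n-r}$, and so it is zero. By nondegeneracy, $F\in I$. $\ \Box$

\medskip
\textbf{Proof of Theorem \ref{T1}}. A generic linear map $\Pi:\C^m\to\C^2$, which can be taken real, sends $X$ onto a curve of the same degree if $\kappa=1$, and onto a Zariski dense set if $\kappa\ge2$. In either case, there are points $a_1,\dots,a_M\in\cC$ such that no nonzero polynomial of degree less than $e$ vanishes at all the $\Pi a_i$. This is a rank condition. It persists when $\Pi$ is slightly perturbed and each $a_i$ is moved within a small neighborhood $O_i$.

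Write $\gamma^n$ in the form (\ref{atoms}) and set
\[
v^n(y)=\sum_{l:\,y_l=y}\gamma_lf(u_l,y),\qquad Z_n=\{y:v^n(y)\ne0\}.
\]
The map $y^*$ is a homeomorphism of the circle $\R/T\mathbb Z$ onto $\cC$, and its derivative does not vanish almost everywhere on any interval. Hence there is a continuous vector field $w_i$ supported in $O_i$ with $\int w_i^Tf\,d\gamma^*\ne0$. For large $n$, the same holds with $\gamma^n$ in place of $\gamma^*$, and then $Z_n$ meets every $O_i$.

Choose $\Pi_n$ close to $\Pi$ so that it is injective on $Z_n$ and $\Pi_nv^n(y)\neq0$ for $y\in Z_n$. The constraints of (\ref{SILP}) with the test functions $\phi\circ\Pi_n$ show that Lemma \ref{L1} applies to the points $\Pi_ny$ and the vectors $\Pi_nv^n(y)$, $y\in Z_n$. Since $K(\gamma^n)\ge|Z_n|$, this gives (\ref{low1}). $\ \Box$

\section{Sharpness of the lower bound}

Let $(u^*,y^*)$ be analytic, and identify $\Theta$ with the circle $\R/T\mathbb Z$. Every smooth function on the circle has the form $\phi\circ y^*$ with a smooth $\phi$. A measure in $W$ that is supported on $\Theta$ therefore annihilates all smooth functions of zero mean, and so it equals $\gamma^*$. This has two consequences. First, finitely supported measures $\gamma^n\in W_n$ that are concentrated on $\Theta$ form an approximating sequence. Second, if $g\ge0$ vanishes exactly on $\Theta$, then Assumption I holds and all such measures are optimal in (\ref{SILP}).

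We will use the space
\[
\cE_n\BYDEF\Big\{\frac{d}{dt}\phi(y^*(t)):\phi\in\cR_n\Big\}.
\]
It has dimension $h(n)-1$, and its elements have zero mean. A probability measure on $\Theta$ belongs to $W_n$ if and only if it annihilates $\cE_n$.

\begin{proposition}\label{P1}
Let the optimal pair be analytic. Then there are measures $\gamma^n\in W_n$ supported on $\Theta$ with $K(\gamma^n)\le h(n)$. If $\cC$ is algebraic, they can be chosen so that $K(\gamma^n)\le\frac12bn+O(1)$.
\end{proposition}

\textbf{Proof}. The first statement is Carath\'eodory's theorem, since $\gamma^*$ annihilates $\cE_n$. For the second, we adapt the extremal construction of Gaussian quadrature (compare \cite{RS}).

By the Weierstrass theorem, there is a polynomial vector field $w$ such that $a(t)\BYDEF w(y^*(t))^Ty^{*\prime}(t)>0$ for all $t$. Let $n\ge\deg w$. As $\cC$ is infinite, $h(n+1)>h(n)$, and we can choose $q\in\cE_{n+1}\setminus\cE_n$. The set
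\[
\{\nu\in\cE_n\oplus\R q:\ a+\nu\ge0\}
\]
contains $0$. It is compact, because the $L^1$ norm of $a+\nu$ is constant on it. Let $\nu_0$ be an element with the largest coefficient of $q$, and let $Z$ be the zero set of $a+\nu_0$. This function is analytic and has positive mean, so $Z$ is finite.

Some probability measure on $Z$ annihilates $\cE_n$. Indeed, otherwise the separation theorem gives $\nu_1\in\cE_n$ that is positive on $Z$. Then $a+\nu_0+\varepsilon\nu_1>0$ everywhere for small $\varepsilon>0$, and the coefficient of $q$ can be increased.

Let us estimate $|Z|$. The form $(a+\nu_0)\,dt$ is the pullback of a differential form $\alpha=w^Tdy+d\phi$ whose coefficients have degree at most $n$. Consider $\alpha$ on the normalization of the projective closure of $X$, a compact Riemann surface of some genus $p$. There it is a nonzero meromorphic form with at most $b(n+2)$ poles, and hence with at most $b(n+2)+2p-2$ zeros, counted with multiplicity. If $t\in Z$ and $y^*(t)$ is not one of the finitely many singular points of $X$, then $t$ is a local coordinate on $X$, and the zero is at least double because $a+\nu_0\ge0$. Thus $|Z|\le\frac12bn+O(1)$. $\ \Box$

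\medskip
For nonalgebraic cycles, the divergence of $K_n/n$ can be arbitrarily slow.

\begin{proposition}\label{P2}
Let $\omega(n)\to\infty$. There is a problem with $m=2$ and $f(u,y)=u$ whose optimal pair is analytic, whose optimal cycle is not algebraic, and for which $K_n\le n\,\omega(n)$ for infinitely many $n$.
\end{proposition}

\textbf{Proof}. Set $M_0=1$. Choose $n_1<n_2<\dots$ inductively so that $\omega(n_k)\ge3M_{k-1}$, where $M_k=3n_kM_{k-1}$. Define
\[
r_k(t)=1+\sum_{j=1}^k\exp(-jM_j)(1-\cos M_jt),\qquad y^k(t)=r_k(t)(\cos t,\sin t).
\]
The limit $y^*=\lim y^k$ is a simple analytic closed curve with nonvanishing derivative. Put $u^*=y^{*\prime}$, take large discs as $U$ and $Y$, and let $g$ be the squared distance to $\Theta$.

At the $M_k$ points $t_l=2\pi l/M_k$, the functions $y^*$ and $y^{k-1}$ have the same values and first derivatives. If $\phi\in\cR_{n_k}$, then $\phi\circ y^{k-1}$ is a trigonometric polynomial of degree at most $n_k(M_{k-1}+1)<M_k$, so the values of its derivative at the $t_l$ sum to zero. The measure with equal weights at the points $(u^*(t_l),y^*(t_l))$ therefore belongs to $W_{n_k}$. It is optimal, and $K_{n_k}\le M_k\le n_k\omega(n_k)$.

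Suppose that a polynomial $\phi$ vanishes on $\cC$. If $n_k\ge\deg\phi$, then $\phi\circ y^{k-1}$ has degree less than $M_k$ and has $M_k$ double zeros, so it is identically zero. When $t/\pi$ is irrational, the numbers $r_k(t)$ are distinct, and thus $\phi$ has infinitely many zeros on the line $\R(\cos t,\sin t)$. It follows that $\phi=0$. $\ \Box$

\section{Systems with polynomial closed loop dynamics}

The construction of Proposition \ref{P2} uses the freedom of the control to follow algebraic curves close to $\cC$. We now show that the number of concentration points is much larger when the velocities at these points are given by a fixed polynomial law. Let $\gamma^n$ be an approximating sequence.

\medskip
\textbf{Assumption II}. There is a polynomial vector field $\xi$ on $\R^m$ such that, for all large $n$, $f(u_l,y_l)=\xi(y_l)$ at all concentration points of $\gamma^n$.

\medskip
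\textbf{Assumption III}. There is a real polynomial $\sigma$, not identically zero on $\cC$, with the following property: if $y\in Y$ and $\sigma(y)\ne0$, then the Zariski closure of the trajectory of $\xi$ through $y$ contains $\cC$.

\medskip
REMARK. Assumption II holds for every cost if the system is polynomial and has no control, which is the setting of \cite{KHM,TGD}. A class of controlled problems in which it holds is given in Corollary \ref{C2}. It implies that $\int\|f-\xi\|\,d\gamma^*=0$. Hence $\cC$ is an orbit of $\xi$, $y^*$ is analytic, and (\ref{hilb}) applies. Assumption III holds if all points of $Y$ outside $\{\sigma=0\}$ are attracted to $\cC$. In the plane it is not needed (see Corollary \ref{C1}).

\begin{theorem}\label{T2}
Under Assumptions I, II and III,
\begin{equation}\label{low2}
K(\gamma^n)\ge\frac{b}{\kappa!}\Big(\frac n2\Big)^{\kappa}-O(n^{\kappa-1})=2^{-\kappa}h(n)-O(n^{\kappa-1}).
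\end{equation}
In particular, if no nonzero polynomial vanishes on $\cC$, then $K(\gamma^n)\ge(2^{-m}-o(1))N$.
\end{theorem}

The concentration points are not required to lie on $\cC$ or on $X$. We postpone the proof to Section 5 and draw two consequences.

\begin{corollary}\label{C1}
Let $m=2$, let Assumptions I and II hold, and let $\cC$ be nonalgebraic. Then Assumption III holds, and $K(\gamma^n)\ge n^2/8-O(n)$.
\end{corollary}

\textbf{Proof}. By the Darboux-Jouanolou theorem \cite{Jou}, a planar polynomial vector field with infinitely many irreducible invariant algebraic curves has a nonconstant rational first integral. All of its orbits are then algebraic. Hence $\xi$ has only finitely many such curves, say $\{F_i=0\}$. Take $\sigma=\|\xi\|^2\prod_i|F_i|^2$. This nonzero polynomial does not vanish identically on $\cC$, and if $\sigma(y)\ne0$, the trajectory through $y$ is Zariski dense. Now apply Theorem \ref{T2} with $\kappa=2$, $b=1$. $\ \Box$

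\begin{corollary}\label{C2}
Let Assumption I hold with $u^*$ continuous. Suppose that (\ref{HJB}) has a polynomial solution $\psi$, and that $f(u,y)=\xi(y)$ wherever (\ref{HJB}) is an equality, $\xi$ being a polynomial vector field. If $\kappa=1$, then $K_n=\frac12bn+O(1)$. If $\kappa\ge2$ and either $m=2$ or Assumption III holds, then
\[
2^{-\kappa}h(n)-O(n^{\kappa-1})\le K_n\le h(n)
\]
for all large $n$. In both cases, $K_n$ is of exact order $n^\kappa$.
\end{corollary}

\textbf{Proof}. For $n\ge\deg\psi$ and $\gamma\in W_n$, we have $\int g\,d\gamma=\int(\nabla\psi^Tf+g)\,d\gamma\ge G^*$, with equality for $\gamma^*$. The optimal solutions of (\ref{SILP}) are therefore exactly the measures in $W_n$ that are supported on the set where (\ref{HJB}) is an equality, and this set contains $\Theta$. Consequently, the optimal pair is analytic, the optimal solutions satisfy Assumption II, and the measures of Proposition \ref{P1} are optimal. The lower bounds follow from Theorems \ref{T1} and \ref{T2} and Corollary \ref{C1}. $\ \Box$

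\section{Proof of Theorem \ref{T2}}

Let $d\ge1$ be an upper bound for the degree of $\xi$, and write $DP\BYDEF\nabla P^T\xi$. The proof uses two lemmas. The first shows that, because the weights are positive, a polynomial vanishing at the concentration points vanishes there to high order along the flow. The second shows that a polynomial of minimal degree cannot do so unless it vanishes on a whole trajectory.

\begin{lemma}\label{L2}
Let $y_l\in\R^m$ and $\gamma_l>0$, $l=1,\dots,K$, satisfy $\sum_l\gamma_lD\phi(y_l)=0$ for all $\phi\in\cR_n$. If a real polynomial $P$ vanishes at all the $y_l$ and $2(\deg P+kd)\le n$, then so do $DP,\dots,D^kP$.
\end{lemma}

\textbf{Proof}. The test function $\phi=P\cdot DP$ has degree at most $2\deg P+d$, and $D\phi=(DP)^2+P\cdot D^2P$. Hence $\sum_l\gamma_l(DP(y_l))^2=0$. Repeat the argument with $DP,\dots,D^{k-1}P$ in place of $P$. $\ \Box$

\medskip
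Split the coordinates as $y=(x,z)\in\C^\kappa\times\C^{m-\kappa}$, and let $\deg_x$, $\deg_z$ be the total degrees in the two groups of variables. Define
\begin{equation}\label{kk}
k_0=0,\qquad k_{i+1}=k_i+m^2\,m!\,(b+dk_i)^m,\qquad k=k_m .
\end{equation}

\begin{lemma}\label{L3}
Let $s\ge1$, and let $S\subset\C^m$ be a finite set on which no nonzero polynomial in $x$ of degree less than $s$ vanishes. Let $P$ be a polynomial with $\deg_xP\le s$ and $\deg_zP\le b$. If $P,DP,\dots,D^kP$ vanish on $S$, then there is $p\in S$ such that $D^aP(p)=0$ for all $a\ge0$.
\end{lemma}

REMARK. Orders of vanishing along trajectories are estimated in \cite{Bin,Gab,Nes}. At a single point the order can grow like $s^\kappa$, and such an estimate would give only a linear bound on $K(\gamma^n)$. What matters in Lemma \ref{L3} is that $k$ does not depend on $s$. The chain of varieties and the length estimate in its proof follow the method of zero estimates in transcendence theory (see \cite{Phi}). We combine them with interpolation on $S$ and with the rapid growth of the $k_i$.

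\medskip
\textbf{Proof of Lemma \ref{L3}}. Suppose that there is no such $p$. In particular, $P\neq0$.

\emph{Step 1: equations of low degree for $S$.} Passing to a subset, we may assume that
\[
|S|=\binom{s-1+\kappa}{\kappa}\ge\frac{s^\kappa}{\kappa!}
\]
and that every function on $S$ is the restriction of a polynomial in $x$ of degree less than $s$. Let $L$ be the space of polynomials $Q$ that vanish on $S$ and have $\deg_xQ\le s$, $\deg_zQ\le1$. Each monomial in $x$ of degree $s$, and each coordinate $z_i$, differs by an element of $L$ from a polynomial in $x$ of degree less than $s$. The quotient of $\C[y]$ by the ideal generated by $L$ is therefore finite dimensional. Thus the common zero set of $L$ is finite.

\emph{Step 2: a system with isolated zeros.} For $i=0,\dots,m$, let $V_i$ be the common zero set of $P,DP,\dots,D^{k_i}P$. For each $p\in S$, the $m+1$ local dimensions $\dim_pV_i$ are nonincreasing and lie in $\{0,\dots,m-1\}$, so two consecutive ones are equal. Hence there are $i,j\in\{0,\dots,m-1\}$ and $S'\subset S$ such that
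\begin{equation}\label{stab}
|S'|\ge\frac{s^\kappa}{m^2\kappa!},\qquad\dim_pV_i=\dim_pV_{i+1}=j\quad\forall p\in S'.
\end{equation}
Choose successively generic linear combinations $F_1,\dots,F_{m-j}$ of $P,DP,\dots,D^{k_i}P$. After $r<m-j$ choices, the components of $\{F_1=\dots=F_r=0\}$ that meet $S'$ have dimension $m-r>j$. None of them lies in $V_i$, so a generic $F_{r+1}$ vanishes identically on none of them. Thus the zero set of $F=(F_1,\dots,F_{m-j})$ has dimension $j$ at every point of $S'$. In the same way, by Step 1, we can choose $Q_1,\dots,Q_j\in L$ so that every $p\in S'$ is an isolated solution of
\begin{equation}\label{square}
F_1=\dots=F_{m-j}=Q_1=\dots=Q_j=0.
\end{equation}

\emph{Step 3: these solutions have high multiplicity.} Put $\ell=k_{i+1}-k_i$ and fix $p\in S'$. Let $V$ be a $j$-dimensional irreducible component of $V_{i+1}$ through $p$. It is also a component of $\{F=0\}$. Let $\mathfrak p$ be its prime ideal and let $R$ be the localization of $\C[y]$ at $\mathfrak p$. The derivation $D$ extends to $R$.

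If $D\mathfrak p\subset\mathfrak p$, then all the $D^aP$ belong to $\mathfrak p$ and vanish at $p$, which we have excluded. So there is $w\in\mathfrak p$ with $Dw\notin\mathfrak p$. By the Leibniz rule, the sets
\[
\mathfrak q_r=\{Q\in R:\ D^aQ\in\mathfrak pR\ \text{ for }0\le a\le r\}
\]
are ideals. For $r\ge1$ we have $w^r\in\mathfrak q_{r-1}\setminus\mathfrak q_r$, because $D^r(w^r)\equiv r!\,(Dw)^r$ modulo $\mathfrak p$. Also, $FR\subset\mathfrak q_\ell$, because $V\subset V_{i+1}$. The chain
\[
R\supsetneq\mathfrak q_0\supsetneq\dots\supsetneq\mathfrak q_\ell\supset FR
\]
shows that $R/FR$ has length at least $\ell+1$.

Let $A$ be the local ring of $\C[y]/(F)$ at $p$. The multiplicity of $p$ as a solution of (\ref{square}) is the length of $A/(Q_1,\dots,Q_j)$. It is at least the Hilbert-Samuel multiplicity of the parameter ideal $(Q_1,\dots,Q_j)$. By the associativity formula, the latter is a combination, with positive integer coefficients, of the lengths of $A$ localized at its $j$-dimensional components (see Section 14 in \cite{Mat} for both facts). One of these localizations is $R/FR$. Hence $p$ has multiplicity at least $\ell+1$.

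\emph{Step 4: counting.} Put $\beta=b+dk_i$. All the polynomials in (\ref{square}) have $\deg_x\le s+dk_i\le s\beta$ and $\deg_z\le\beta$. By B\'ezout's inequality on $\mathbb P^\kappa\times\mathbb P^{m-\kappa}$ (see Chapter 12 in \cite{Ful}), the multiplicities of the isolated solutions sum to at most $\binom m\kappa(s\beta)^\kappa\beta^{m-\kappa}$. Together with (\ref{stab}), this gives
\[
\ell+1\le m^2\,\kappa!\binom m\kappa\beta^m\le m^2\,m!\,\beta^m .
\]
By (\ref{kk}), the right-hand side is $\ell$, a contradiction. $\ \Box$

\medskip
\textbf{Proof of Theorem \ref{T2}}. If $\kappa<m$, choose generic real linear coordinates $y=(x,z)$. The projection of $X$ to the space of $(x,z_1)$ is then an irreducible hypersurface whose equation has degree $b$ in $z_1$. Define
\[
\cM_\tau\BYDEF\Big\{\sum_{i=0}^{b-1}a_i(x)z_1^i:\ a_i\in\R[x],\ \deg a_i\le\tau\Big\}.
\]
If $\kappa=m$, let $x=y$ and $\cM_\tau=\cR_\tau$. In both cases $\dim\cM_\tau=b\binom{\tau+\kappa}{\kappa}$, and no nonzero element of $\cM_\tau$ vanishes on $\cC$.

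Write $\gamma^n$ in the form (\ref{atoms}) and put
\[
S=\{y_l:\sigma(y_l)\ne0\},\qquad\tau=\lfloor n/2\rfloor-\deg\sigma-b-kd .
\]
For large $n$, we have $\tau\ge0$, and $S$ is nonempty because $\int\sigma^2d\gamma^n\to\int\sigma^2d\gamma^*>0$. We claim that no nonzero element of $\cM_\tau$ vanishes on $S$.

Suppose otherwise. Let $s_0\le\tau$ be the least integer for which some nonzero $P\in\cM_{s_0}$ vanishes on $S$, and let $s=\max\{s_0,1\}$. No nonzero polynomial in $x$ of degree less than $s$ vanishes on $S$. As $S$ is real, this includes polynomials with complex coefficients.

The product $\sigma P$ vanishes at all the $y_l$, and $2(\deg(\sigma P)+kd)\le n$. By Assumption II and Lemma \ref{L2}, $D^a(\sigma P)$ vanishes at all the $y_l$ for $a\le k$. Since $\sigma\ne0$ on $S$, the Leibniz rule shows that $P,DP,\dots,D^kP$ vanish on $S$. By Lemma \ref{L3}, all the $D^aP$ vanish at some $p\in S$. Trajectories of $\xi$ are analytic, so $P$ vanishes on the trajectory through $p$. By Assumption III, $P$ vanishes on $\cC$, which is impossible. This proves the claim, and hence
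\[
K(\gamma^n)\ge|S|\ge b\binom{\tau+\kappa}{\kappa}.
\]
As $\tau=n/2-O(1)$, this is (\ref{low2}). $\ \Box$

\medskip
REMARK. Periodicity plays no role in Lemmas \ref{L2} and \ref{L3}. Consider a polynomial system without control, and let $\kappa\in\{1,\dots,m\}$ be arbitrary. The above proof, with $b=1$, $\sigma=1$ and generic coordinates, applies to any finitely supported $\gamma\in W_n$. It shows that either some concentration point lies on an invariant algebraic variety of dimension less than $\kappa$, or $K(\gamma)\ge\binom{\lfloor n/2\rfloor-c+\kappa}{\kappa}$. Here $c$ depends only on $m$ and $d$, and $n\ge2c$.

\section{Number and location of the concentration points for typical costs}

We return to an arbitrary system (\ref{sys}). Fix an analytic periodic pair $(u^*,y^*)$, with $y^*$ injective on $[0,T)$, and a continuous function $g_0\ge0$ on $U\times Y$ that vanishes exactly on $\Theta$. Consider the costs
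\begin{equation}\label{fam}
g_\psi(u,y)\BYDEF g_0(u,y)-\nabla\psi(y)^Tf(u,y),\qquad\psi\in C^\infty(\R^m).
\end{equation}
For each of them, Assumption I holds with the given pair, $G^*=0$, and $\psi$ solves (\ref{HJB}). Conversely, if (\ref{HJB}) has a smooth solution for which equality holds only on $\Theta$, then the cost has this form up to a constant.

Let $Y_X$ be the set of $y\in Y\cap X$ for which some velocity $f(u,y)$ is nonzero and tangent to $X$. Tangency means that $\nabla\phi(y)^Tf(u,y)=0$ for all polynomials $\phi$ vanishing on $\cC$. If $\kappa=m$, then $Y_X$ consists of all $y\in Y$ at which $f(\cdot,y)$ is not identically zero.

\begin{theorem}\label{T3}
For all $\psi$ in a dense $G_\delta$ subset of $C^\infty(\R^m)$, the problems (\ref{SILP}) with the cost $g_\psi$ have the following properties.

\textbf{(i)} $K_n\ge h(n)$ for infinitely many $n$. In particular, if $\kappa=m$, then $K_n=N+1$ for infinitely many $n$.

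\textbf{(ii)} If an open set $O$ meets $Y_X$, then, for infinitely many $n$, every optimal solution gives positive mass to $U\times O$.
\end{theorem}

\textbf{Proof}. Let $\mathcal F$ be a closed set of probability measures. The minimum of $\int g_\psi\,d\gamma$ over a compact set of measures depends continuously on $\psi$. Hence the set $\mathcal U_n(\mathcal F)$ of those $\psi$ for which no optimal solution of (\ref{SILP}) lies in $\mathcal F$ is open. We apply this to the closed sets
\[
\mathcal F_n=\{\gamma:K(\gamma)<h(n)\}\qquad\text{and}\qquad\mathcal F_n=\{\gamma:\gamma(U\times O)=0\},
\]
where $O$ runs over those members of a countable base that meet $Y_X$. By Baire's theorem, it suffices to show in each case that $\bigcup_{n\ge n_0}\mathcal U_n(\mathcal F_n)$ is dense for every $n_0\geq1$.

Let $\lambda_{u,y}$ be the functional $\phi\mapsto\nabla\phi(y)^Tf(u,y)$ on $\cR_n$, and put $\lambda(t)=\lambda_{u^*(t),y^*(t)}$. The span $\Lambda$ of the $\lambda(t)$ is the annihilator of the polynomials that are constant on $\cC$, and it has dimension $r=h(n)-1$. Every nonzero element of $\cE_n$ changes sign. Therefore
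\begin{equation}\label{int}
0\ \text{ is an interior point, relative to }\Lambda,\text{ of the convex hull of }\{\lambda(t)\}.
\end{equation}

(i) Polynomials are dense in $C^\infty(\R^m)$. Fix a polynomial $\psi_0$ and $n\ge\max\{n_0,\deg\psi_0\}$. Choose finitely many times for which the vectors $\lambda(t)$ already have the property (\ref{int}). Since $\lambda(\cdot)$ is analytic and spans $\Lambda$, a small perturbation of these times makes any $r$ of the vectors linearly independent. By Carath\'eodory's theorem, $0$ is then a convex combination of $r+1$ of them, say $\lambda(t_0),\dots,\lambda(t_r)$, and the weights are positive and unique. They define a measure $\gamma_0\in W_n$ on $\Theta$ with $K(\gamma_0)=h(n)$.

Take a smooth $T$-periodic function $\theta\ge0$ of mean one that vanishes exactly at $t_0,\dots,t_r$, and take $\chi\in C^\infty(\R^m)$ with $\frac d{dt}\chi(y^*(t))=1-\theta(t)$. For $\psi=\psi_0+\varepsilon\chi$, $\varepsilon>0$, the objective function on $W_n$ is
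\[
\int g_0\,d\gamma+\varepsilon J(\gamma),\qquad J(\gamma)\BYDEF-\int\nabla\chi^Tf\,d\gamma .
\]
It equals $-\varepsilon$ at $\gamma_0$. Any limit $\gamma$ of optimal solutions as $\varepsilon\to0$ therefore satisfies $\int g_0\,d\gamma=0$ and $J(\gamma)\le-1$. Thus $\gamma$ is supported on $\Theta$ and $\int\theta\,d\gamma=0$, which forces $\gamma=\gamma_0$. Since $\mathcal F_n$ is closed and does not contain $\gamma_0$, we obtain $\psi_0+\varepsilon\chi\in\mathcal U_n(\mathcal F_n)$ for all small $\varepsilon>0$.

(ii) If $O$ meets $\cC$, the statement holds for every $\psi$ and all large $n$, because optimal solutions converge to $\gamma^*$. Otherwise, take $y_0\in O\cap Y_X$ and a corresponding control $u_0$. Choose a smooth $\eta$ supported in $O$ such that $g_0+\nabla\eta^Tf<0$ at $(u_0,y_0)$. The functions $\psi=\psi_0-\eta$, with $\psi_0$ a polynomial, are dense. For such $\psi$ and $n\ge\deg\psi_0$, the objective function on $W_n$ is $\int(g_0+\nabla\eta^Tf)\,d\gamma$, which is nonnegative on $\mathcal F_n$.

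By tangency, $\lambda_{u_0,y_0}\in\Lambda$. Hence, by (\ref{int}), $W_n$ contains a measure $\varepsilon\delta_{(u_0,y_0)}+(1-\varepsilon)\gamma'$ with $\varepsilon>0$ and $\gamma'$ supported on $\Theta$. Its cost is negative, and so $\psi\in\mathcal U_n(\mathcal F_n)$. $\ \Box$

\medskip
REMARK. Part (ii) shows that the approximation property established in Section 5 of \cite{GM} has no converse. Every point of the optimal cycle is a limit of concentration points, but when $\kappa=m$ these points typically also accumulate at every state where the system can move. The total weight of the points lying at a fixed positive distance from the cycle, or farther, still tends to zero.

\section{Example (two self-sustained oscillators)}

Consider the minimization of the average of $u^2$, with $|u|\le1$, for each of the systems
\begin{align}
x''-(1-x^2-x'^2)\,x'+x&=u,\label{circ}\\
x''-(1-x^2)\,x'+x&=u.\label{vdp}
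\end{align}
Put $y=(x,x')$. To exclude the state of rest, take $Y=\{c^{-1}\le\|y\|\le c\}$ with $c$ large. For $u=0$, each system has a limit cycle that attracts all nonzero solutions. Hence $G^*=0$. A measure in $W$ with zero cost is invariant under the uncontrolled flow, so it is the occupational measure of the limit cycle, and Assumption I holds. The function $\psi=0$ solves (\ref{HJB}), with equality only for $u=0$. Thus Corollary \ref{C2} applies to both problems.

For (\ref{circ}), the cycle is the unit circle traversed at unit speed. Equal weights at $n+1$ equally spaced points give an optimal solution of (\ref{SILP}). By Theorem \ref{T1} with $e=2$,
\[
K_n=n+1\qquad\text{for all large even }n.
\]
For (\ref{vdp}), the cycle is the van der Pol limit cycle, which is not algebraic by a theorem of Odani \cite{Oda}. Consequently,
\[
\big(\tfrac14-o(1)\big)N\le K_n\le N+1,\qquad N=\tfrac12n(n+3).
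\]
The two problems have the same optimal value, the same optimal feedback and the same solution of the HJB inequality, and (\ref{SILP}) gives the exact optimal value for every $n$. Nevertheless, the first is solved with about $\sqrt{2N}$ concentration points, while every solution of the second needs a fixed fraction of $N$.

The constant (\ref{kk}) is very large, so the estimate for (\ref{vdp}) is an asymptotic one. For $\kappa\ge2$, we have not determined whether $K_n/h(n)$ has a limit in the setting of Corollary \ref{C2}, or where in $[2^{-\kappa},1]$ it would lie.

\begin{thebibliography}{99}
\footnotesize

\bibitem{Ban} I. Banerjee, Error terms for the motives of discriminant complements and a Cayley-Bacharach theorem, arXiv:2403.07272.

\bibitem{Bin} G. Binyamini, Multiplicity estimates, analytic cycles and Newton polytopes, arXiv:1407.1183.

\bibitem{dDK} P. J. di Dio and M. Kummer, The multidimensional truncated moment problem: Carath\'eodory numbers from Hilbert functions, Math. Ann. 380 (2021); arXiv:1903.00598.

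\bibitem{EGH} D. Eisenbud, M. Green and J. Harris, Cayley-Bacharach theorems and conjectures, Bull. Amer. Math. Soc. 33 (1996), 295--324.

\bibitem{EP} Ph. Ellia and Ch. Peskine, Groupes de points de $\mathbb P^2$: caract\`ere et position uniforme, in: Algebraic Geometry (L'Aquila, 1988), Lecture Notes in Math. 1417, Springer, 1990, 111--116.

\bibitem{FGL} L. Finlay, V. Gaitsgory and I. Lebedev, Duality in linear programming problems related to deterministic long run average problems of optimal control, SIAM J. Control Optim. 47 (2008), 1667--1700.

\bibitem{Ful} W. Fulton, Intersection Theory, 2nd ed., Springer, 1998.

\bibitem{Gab} A. Gabrielov, Multiplicity of a zero of an analytic function on a trajectory of a vector field, in: The Arnoldfest, Fields Inst. Commun. 24, Amer. Math. Soc., 1999.

\bibitem{GM} V. Gaitsgory and L. Manic, Use of approximations of Hamilton-Jacobi-Bellman inequality for solving periodic optimization problems, arXiv:1309.1824.

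\bibitem{GR} V. Gaitsgory and S. Rossomakhine, Linear programming approach to deterministic long run average problems of optimal control, SIAM J. Control Optim. 44 (2006), 2006--2037.

\bibitem{GKR} A. V. Geramita, M. Kreuzer and L. Robbiano, Cayley-Bacharach schemes and their canonical modules, Trans. Amer. Math. Soc. 339 (1993), 163--189.

\bibitem{Jou} J.-P. Jouanolou, \'Equations de Pfaff alg\'ebriques, Lecture Notes in Math. 708, Springer, 1979.

\bibitem{KHM} M. Korda, D. Henrion and I. Mezi\'c, Convex computation of extremal invariant measures of nonlinear dynamical systems and Markov processes, J. Nonlinear Sci. 31 (2021), article 14.

\bibitem{LP} A. F. Lopez and G. P. Pirola, On the curves through a general point of a smooth surface in $\mathbb P^3$, Math. Z. 219 (1995), 93--106.

\bibitem{Mat} H. Matsumura, Commutative Ring Theory, Cambridge University Press, 1986.

\bibitem{Mol} H. M. M\"oller, Kubaturformeln mit minimaler Knotenzahl, Numer. Math. 25 (1976), 185--200.

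\bibitem{Nes} Yu. V. Nesterenko, Estimates for the number of zeros of certain functions, in: New Advances in Transcendence Theory, Cambridge University Press, 1988, 263--269.

\bibitem{Oda} K. Odani, The limit cycle of the van der Pol equation is not algebraic, J. Differential Equations 115 (1995), 146--152.

\bibitem{Phi} P. Philippon, Lemmes de z\'eros dans les groupes alg\'ebriques commutatifs, Bull. Soc. Math. France 114 (1986), 355--383.

\bibitem{RS} C. Riener and M. Schweighofer, Optimization approaches to quadrature: new characterizations of Gaussian quadrature on the line and quadrature with few nodes on plane algebraic curves, on the plane and in higher dimensions, J. Complexity 45 (2018), 22--54; arXiv:1607.08404.

\bibitem{Str} A. H. Stroud, Approximate Calculation of Multiple Integrals, Prentice-Hall, 1971.

\bibitem{TGD} I. Tobasco, D. Goluskin and C. R. Doering, Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems, Phys. Lett. A 382 (2018), 382--386.

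\end{thebibliography}

\end{document}
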